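# AnnealSample: Inference Sublinear in the Output-Tilt for Constraints of Bounded Width

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The SlimShot system of Gribkoff and Suciu estimates a query probability in a Markov Logic Network as a ratio of two sample sums. Its main theorem bounds the number of samples by a quantity linear in the *output-tilt* $T$, the ratio of the largest to the smallest sample weight. For arbitrary weights, no algorithm can avoid this linear dependence.

We show that it can be avoided when the sampled tuples are independent and the weight has *width* $k$, meaning that it is a product of positive factors, each depending on at most $k$ blocks of tuples. Using annealed importance sampling and a median of ratios, we replace $T$ by $T^{1-1/(2k^2)}$. For width 2, which includes both SlimShot benchmarks with arbitrary tuple probabilities, we obtain $T^{2/3}$. If, in addition, each block is one tuple of probability $1/2$, we obtain $T^{0.354}$. For blocks of bounded size, each sample costs polynomially many evaluations of the weight. No mixing assumption is needed. We also determine the optimal worst-case exponent in the tail bound for the original estimator.

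## 1. INTRODUCTION

Inference in a knowledge base with soft rules reduces to computing a conditional probability $x=\mathbf P(Q\mid\Gamma)$ over a tuple-independent database, where $Q$ is a query and $\Gamma$ is a constraint. Since $\mathbf P(\Gamma)$ is usually tiny, direct simulation is impractical. Gribkoff and Suciu [14] sample only some of the relations and handle the others by lifted inference. Each sample yields a weight $Y_i$, the conditional probability of $\Gamma$, and a value $X_i\in[0,1]$. Their estimator, CondSample, returns $\hat x=\sum_iX_iY_i/\sum_iY_i$. Their main result [14, Theorem 3.6] is the bound

$$\mathbf P\big(\hat x\ge(1+\delta)x\big)\le \exp(-ND/T),\qquad D=D\big((1+\delta)x\,\|\,x\big),\tag{1}$$

where $N$ is the number of samples, $T=\max Y/\min Y$, and $D(\cdot\|\cdot)$ is the binary relative entropy. Thus about $T/(x\delta^2)$ steps suffice.

The output-tilt can be exponential in the size of the database, and it then dominates the cost. Mathé and Novak [22] proved that every randomized algorithm with black-box access to arbitrary $X$ and $Y$, adaptive or not, needs a number of evaluations linear in $T$. Any improvement in the power of $T$ must therefore use the structure of the constraint.

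In this paper we use the fact that a ground rule mentions only a few tuples. For weights of width $k$ and $\delta\le1$, we give an estimator, AnnealSample, that satisfies

$$\mathbf P\big(|\hat x-x|\ge\delta x\big)\le\exp\Big(-\frac{ND}{513\,T^{\theta}}\Big),\qquad \theta=1-\frac1{2k^2}.\tag{2}$$

For $k=2$ we can take $\theta=2/3$. There is no restriction on the tuple probabilities, on the strengths or signs of the interactions, or on how many factors share a tuple. The estimator is a median over groups of steps, with a group size specified in Theorem 3.2. For blocks of bounded size a step has polynomial cost, so the saving also applies to the total running time.

The idea is to turn the constraint on gradually while running a Gibbs sampler. The variance of the resulting weight is governed by the reverse process, in which the constraint is gradually turned off. The sampler may be trapped among heavy worlds, and we never show that it mixes. Instead we show that bounded width limits how steep a trap can be. Once the constraint is weak enough, the sampler moves to lighter worlds on average, from every starting point.

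Importance sampling with a fixed proposal is well understood. Chatterjee and Diaconis [7] describe its sample size by relative entropy, Cardoso et al. [5] give a sub-Gaussian bound for bounded weights, and Block and Shetty [2] give bounds in terms of coverage, with matching lower bounds for the normalizing constant. Expressed through $T$ alone, these bounds are at least linear, as [22] requires. The Holley–Stroock bound [17] on the relaxation time of the Gibbs sampler is also linear in $T$. The notion of tilt comes from the SAT-based counter of Chakraborty et al. [6]. Stronger guarantees for annealing use further information, such as an oracle for the intermediate distributions [15], the Wasserstein action of the path [16], spectral estimates [1], or an approximately low-rank interaction matrix [20]. We know of no earlier running time $T^{\theta}\cdot\mathrm{poly}$ with $\theta<1$ for all models of a given width, even width 2.

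Our tools have well-known sources. The sampler is a form of annealed importance sampling, due to Jarzynski [18] and Neal [23], and the link between its cost and the reverse process is familiar from statistical physics. Analyzing a slow chain at a random time follows the locally stationary distributions of Liu et al. [21]. Bounding sensitivity by degree follows Nisan and Szegedy [24] and Filmus et al. [10]. The median trick is from [19], and Dau applied it to ratio estimators (see [8, Section 6.3]). What is new is the variance bound obtained by combining them.

Our contributions are the following:

- We find the optimal exponent in (1) for CondSample, allowing any dependence between $X_i$ and $Y_i$. It exceeds $D/T$ whenever $T>1$. Section 3.1.
- We describe AnnealSample and prove (2), with better powers of $T$ for width 2. Sections 3.2–3.4.
- We show that $1-\Theta(1/k^2)$ is the correct power of $T$ for AnnealSample at width $k\ge2$. Section 4.

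## 2. BACKGROUND

### 2.1 Samples and Weights

We partition the sampled tuples into $n$ *blocks*. A block may be a single tuple, or all the sampled tuples about one individual. A sample is a point $\sigma$ of the finite set $\Omega=\Omega_1\times\dots\times\Omega_n$, drawn from a product distribution $\mu=\mu_1\otimes\dots\otimes\mu_n$. We discard values of probability zero. Write $\sigma_{-i}$ for $\sigma$ without block $i$.

Let $Y(\sigma)=\mathbf P(\Gamma\mid\sigma)$ and $X(\sigma)=\mathbf P(Q\mid\Gamma,\sigma)$. In [14], safe plans compute both in polynomial time. Our proofs allow any $X:\Omega\to[0,1]$ and $Y:\Omega\to(0,\infty)$. Positivity of $Y$ says that $T$ is finite, which (1) also needs. Define

$$Z=\mathbf E_\mu[Y],\qquad \pi=\mu Y/Z,\qquad x=\mathbf E_\pi[X]=\mathbf E_\mu[XY]/\mathbf E_\mu[Y].$$

Then $x=\mathbf P(Q\mid\Gamma)$. Rescaling $Y$ changes none of our estimators, so in the analysis we assume $\min Y=1$. We set $L=\ln T$ and $f=\ln Y\in[0,L]$.

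### 2.2 Width and Sensitivity

Let $E_if(\sigma)$ be the mean of $f$ when block $i$ of $\sigma$ is redrawn from $\mu_i$, and let $\Delta f=\sum_i(f-E_if)$.

**Definition 2.1.** *The weight $Y$ has* width $k$ *if it is a product of positive factors, each depending on at most $k$ blocks. It has* sensitivity $s$ *if $\Delta f(\sigma)\le sL$ for all $\sigma$.*

Every weight has sensitivity $n$. We will see that width $k$ implies sensitivity $k^2$.

### 2.3 Standard Inequalities

We write $\mathrm{KL}$ for relative entropy and use the following facts.

- *Hoeffding's lemma* [4]. If $V$ lies in an interval of length $c$, then $\mathbf E[e^V]\le\exp(\mathbf E[V]+c^2/8)$.
- *Han's inequality* [4]. If $\mu$ is a product distribution, then every $\nu$ satisfies $\sum_i\mathrm{KL}(\nu_{-i}\|\mu_{-i})\le(n-1)\mathrm{KL}(\nu\|\mu)$, where $\nu_{-i}$ is the marginal distribution of $\sigma_{-i}$.
- *Markov's polynomial inequality* [3]. If $p$ has degree at most $k$ and maps $[0,1]$ into $[0,L]$, then $|p'|\le k^2L$ on $[0,1]$.
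- *Cramér's theorem* [9]. If $V_1,V_2,\dots$ are i.i.d. with finite support, then $\mathbf P(\sum_{i\le N}V_i\ge0)^{1/N}\to\inf_{\lambda\ge0}\mathbf E[e^{\lambda V_1}]$.

## 3. IMPROVING THE BOUND

### 3.1 The Exact Exponent of CondSample

One point about (1) needs care. In [14] it is stated with $x=\mathbf E[X_i]$, and the proof conditions on the weights. This is valid when $\mathbf E[X_i\mid Y_i]$ is constant, but not in general. If $(X_i,Y_i)$ is equally likely to be $(1,3)$ or $(0,1)$, then $\mathbf E[X_i]=1/2$ while $\hat x\to3/4$. The correct center is $\mathbf E[XY]/\mathbf E[Y]$. This is the quantity needed for inference, and it equals $\mathbf E[X]$ when $\mathbf E[X\mid Y]$ is constant.

For $0<x<z<1$, define

$$M_{uv}(\lambda)=\frac{xv\,e^{\lambda u(1-z)}+(1-x)u\,e^{-\lambda vz}}{xv+(1-x)u},\qquad I=-\ln\ \inf_{\lambda\ge0}\ \max_{u,v\in\{1,T\}}M_{uv}(\lambda).$$

**Theorem 3.1.** *Let $(X_i,Y_i)$ be i.i.d. in $[0,1]\times[1,T]$, let $x=\mathbf E[XY]/\mathbf E[Y]$, and suppose $0<x<z<1$. Then CondSample satisfies $\mathbf P(\hat x\ge z)\le e^{-NI}$. Moreover:*

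1. *For some such distribution, $\mathbf P(\hat x\ge z)=e^{-NI+o(N)}$.*
2. *$I\ge D(z\|x)/T$, with strict inequality if $T>1$.*
3. *If $z\le1/2$, then $I=D(z_T\|x_T)$, where $t_T=t/(t+T(1-t))$.*

*Proof.* The event is $\sum_iY_i(X_i-z)\ge0$, so its probability is at most $\mathbf E[e^{\lambda Y(X-z)}]^N$ for every $\lambda\ge0$. We reduce to extreme values in the manner of Hoeffding [11]. Given $(X,Y)$, independently round $X$ to $\{0,1\}$ and $Y$ to $\{1,T\}$, preserving their means. This preserves the equation $\mathbf E[Y(X-x)]=0$. It cannot decrease $\mathbf E[e^{\lambda Y(X-z)}]$, because the integrand is convex in each variable separately.

The distributions on the four corners that satisfy this equation form a polytope. Its vertices are the distributions on two points $(1,u)$ and $(0,v)$, and at such a vertex $\mathbf E[e^{\lambda Y(X-z)}]=M_{uv}(\lambda)$. This proves the bound.

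(1) The expectation is linear in the distribution and convex in $\lambda$, and the polytope is compact. By the minimax theorem [12], some distribution in the polytope has $\inf_{\lambda\ge0}\mathbf E[e^{\lambda Y(X-z)}]=e^{-I}$. Apply Cramér's theorem.

(2) Let $q=\frac{x(1-z)}{z(1-x)}\in(0,1)$ and $\lambda_0=\ln(1/q)$. For $X\in\{0,1\}$,

$$R:=1+\frac{z-x}{x(1-x)}(X-x)=e^{D(z\|x)+\lambda_0(X-z)}.$$

Since $1/T\le Y/T\le1$, every vertex satisfies

$$e^{D(z\|x)/T}M_{uv}(\lambda_0/T)\le\mathbf E[R^{Y/T}]\le1+\mathbf E[Y(R-1)]/T=1.$$

For $T>1$, the first inequality is strict if $Y=T$ is possible, and the second is strict if $Y=1$ is possible.

(3) Let $\kappa=z+T(1-z)$. At the vertex $(u,v)=(T,1)$, the variable $X$ is Bernoulli with mean $x_T$, and $Y(X-z)=\kappa(X-z_T)$. Hence $\inf_\lambda M_{T1}(\lambda)=e^{-D(z_T\|x_T)}$, and $I\le D(z_T\|x_T)$.

For the converse, consider the concave function $\phi(t)=\ln(1-t+tq)-t\ln q$ on $[0,1]$. Since $x_T=qz_T/(1-z_T+qz_T)$, we have $\phi(z_T)=D(z_T\|x_T)$. If $\xi$ is Bernoulli with mean $z_T\le1/2$, then

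$$e^{\phi(1-z_T)}-e^{\phi(z_T)}=2\,\mathbf E[\sinh(\lambda_0(\xi-z_T))]\ge0,$$

because the odd central moments of $\xi$ are nonnegative. By concavity, $\phi\ge\phi(z_T)$ on $[z_T,1-z_T]$.

Take $\lambda=\lambda_0/\kappa$ and $\alpha=(1-q)z_T/x$. Substitution gives

$$\ln\big(1+\alpha Y(X-x)\big)-\lambda Y(X-z)=\begin{cases}\phi(Yz/\kappa)&\text{if }X=0,\\ \phi(1-Y(1-z)/\kappa)&\text{if }X=1.\end{cases}$$

As $z\le1/2$, both $Yz/\kappa$ and $Y(1-z)/\kappa$ lie in $[z/\kappa,\,T(1-z)/\kappa]=[z_T,1-z_T]$. Therefore $e^{\lambda Y(X-z)}\le e^{-\phi(z_T)}(1+\alpha Y(X-x))$ at all four corners. Taking expectations gives $M_{uv}(\lambda)\le e^{-\phi(z_T)}$ for all $u,v$. $\square$

For fixed $x<z\le1/2$, part 3 gives $I=\Theta(1/T)$, and the extremal example needs only one sampled tuple. To lower the power of $T$ we must change the estimator.

### 3.2 AnnealSample

For $\beta\in[0,1]$, let $\pi_\beta$ be the distribution proportional to $\mu Y^\beta$. To *update block $i$ at $\beta$* is to redraw it from $\pi_\beta(\cdot\mid\sigma_{-i})$, which takes $|\Omega_i|$ evaluations of $Y$. Fix any integer $\ell\ge\max(1,\ln T)$, and set

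$$J=4\ell^2,\qquad m=4n(n+1)\ell.$$

A *phase at $\beta$* draws $t$ uniformly from $\{0,\dots,m-1\}$, updates $t$ blocks chosen independently and uniformly, and then updates blocks $1,\dots,n$ in order. One *step* of AnnealSample is the following:

1. Draw $\sigma^1$ from $\mu$.
2. For $j=1,\dots,J-1$, obtain $\sigma^{j+1}$ from $\sigma^j$ by a phase at $j/J$.
3. Return the value $X(\sigma^J)$ and the weight $W=\prod_{j=1}^JY(\sigma^j)^{1/J}$.

AnnealSample performs $N=rb$ independent steps, in $r$ groups of size $b$. It computes $\sum X_iW_i/\sum W_i$ in each group and returns the median $\hat x$ of these ratios.

**Theorem 3.2.** *Let $\mu$ be a product distribution, and let $Y>0$ have output-tilt $T$. Let $\theta$ be given by any of the following cases:*

- *(a) $\theta=1-\frac1{2s}$, if $Y$ has sensitivity $s\ge1$. In particular, $\theta=1-\frac1{2k^2}$ if $Y$ has width $k$.*
- *(b) $\theta=2/3$, if $Y$ has width 2.*
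- *(c) $\theta=1/\sqrt8<0.354$, if $Y$ has width 2 and each $\mu_i$ is uniform on two values.*

*If $x,\delta>0$ and $b\ge256\,T^\theta\big(1+\frac{1-x}{x\delta^2}\big)$, then*

$$\mathbf P\big(|\hat x-x|\ge\delta x\big)\le e^{-r}.$$

*In particular, if $\delta\le1$ and $(1+\delta)x<1$, then the choice $b=\lceil512\,T^\theta/D\rceil$ gives (2).*

A step makes $O(n^2\ell^3)$ updates and one evaluation of $X$. In a database, a positive $\mathbf P(\Gamma\mid\sigma)$ is at least the probability of some world of the unsampled tuples. Hence $\ln T\le\sum\ln(1/\min(p,1-p))$, summed over the unsampled tuples with probabilities $p\in(0,1)$. This provides an $\ell$ that is polynomial in the input size.

Suppose that blocks have bounded size and $X,Y$ are computable in polynomial time. Counting real arithmetic at unit cost, relative error $\delta\le1$ with failure probability $e^{-r}$ then takes time $rT^\theta/(x\delta^2)$ times a polynomial in the input size.

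### 3.3 Proof of Theorem 3.2

A *reverse phase at $\beta$* updates blocks $n,\dots,1$ in order and then $t$ random blocks, with $t$ uniform as before. The *reverse process* draws $\sigma^J$ from $\pi$ and obtains each $\sigma^j$ from $\sigma^{j+1}$ by a reverse phase at $j/J$. We write $\mathbf E^{\leftarrow}$ for its expectation. The first lemma is the standard identity of annealed importance sampling [23].

**Lemma 3.3.** *Every function $H$ of $(\sigma^1,\dots,\sigma^J)$ satisfies $\mathbf E[WH]=Z\,\mathbf E^{\leftarrow}[H]$.*

*Proof.* Let $\gamma_j=\mu Y^{j/J}$, and let $F_j$ and $R_j$ be the transition matrices of the phase and the reverse phase at $j/J$. Each update is reversible with respect to $\gamma_j$, so $\gamma_j(\sigma)F_j(\sigma,\tau)=\gamma_j(\tau)R_j(\tau,\sigma)$. The probability of a trajectory is therefore

$$\gamma_0(\sigma^1)\prod_{j<J}F_j(\sigma^j,\sigma^{j+1})=\gamma_J(\sigma^J)\prod_{j\le J}\frac{\gamma_{j-1}(\sigma^j)}{\gamma_j(\sigma^j)}\prod_{j<J}R_j(\sigma^{j+1},\sigma^j).$$

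The product of the fractions is $1/W$, and $\gamma_J=Z\pi$. $\square$

The next lemma controls one reverse phase from an arbitrary start. Define

$$u_i(\sigma)=\mathrm{KL}\big(\pi_\beta(\cdot\mid\sigma_{-i})\,\|\,\mu_i\big),\qquad U_\beta=\sum_iu_i,\qquad\zeta=\ln Z+\tfrac14.$$

Note that $\zeta>0$, since $Y\ge1$.

**Lemma 3.4.** *Let $\nu$ be the distribution after a reverse phase at $\beta$, started from any sample. Then*

$$\mathbf E_\nu[f]\le\zeta+\mathbf E_\nu[U_\beta]\qquad\text{and}\qquad\mathbf E_\nu[f]\le\zeta+\beta\,\mathbf E_\nu[\Delta f].$$

*Proof.* Let $\nu_t$ be the distribution after the ordered pass and $t$ random updates, so that $\nu=\frac1m\sum_{t<m}\nu_t$. Put $K_t=\mathrm{KL}(\nu_t\|\mu)$. An update of block $i$ selects a value $a$ with probability at most $e^L\mu_i(a)$. The ordered pass updates every block once, so $\nu_0\le e^{nL}\mu$ and $K_0\le nL$.

Let $P_i$ be the transition matrix of an update of block $i$. The chain rule gives

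$$\mathrm{KL}(\nu_tP_i\|\mu)=\mathrm{KL}\big((\nu_t)_{-i}\|\mu_{-i}\big)+\mathbf E_{\nu_t}[u_i].$$

Since $\nu_{t+1}=\frac1n\sum_i\nu_tP_i$, convexity and Han's inequality give

$$K_{t+1}\le(1-\tfrac1n)K_t+\tfrac1n\mathbf E_{\nu_t}[U_\beta].$$

Equivalently, $K_t\le\mathbf E_{\nu_t}[U_\beta]+n(K_t-K_{t+1})$. We average over $t<m$ and use convexity again:

$$\mathbf E_\nu[f]-\ln Z\le\mathrm{KL}(\nu\|\mu)\le\mathbf E_\nu[U_\beta]+n^2L/m.\tag{3}$$

The first inequality in (3) is a rearrangement of $\mathrm{KL}(\nu\|\pi)\ge0$.

By Jensen's inequality, $u_i=\beta P_if-\ln E_i(e^{\beta f})\le\beta(P_if-E_if)$. Summing over $i$ gives

$$\mathbf E_{\nu_t}[U_\beta]\le\beta\,\mathbf E_{\nu_t}[\Delta f]+\beta n\big(\mathbf E_{\nu_{t+1}}[f]-\mathbf E_{\nu_t}[f]\big).$$

The last term telescopes when we average over $t<m$, so

$$\mathbf E_\nu[U_\beta]\le\beta\,\mathbf E_\nu[\Delta f]+nL/m.\tag{4}$$

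Since $(n^2+n)L/m\le1/4$, both claims follow from (3) and (4). $\square$

We now bound the right-hand sides using the width.

**Lemma 3.5.**

- *(a) Width $k$ implies sensitivity $k^2$.*
- *(b) For width 2, every distribution $\nu$ satisfies $\mathbf E_\nu[\Delta f]\le2\bar f+2\sqrt{\bar f\zeta}$, where $\bar f=\mathbf E_\nu[f]$.*
- *(c) For width 2, if each $\mu_i$ is uniform on two values, then $U_\beta\le\beta L/\sqrt2$.*

*Proof.* Draw $\sigma$ from $\nu$. Independently for each block, keep it with probability $\rho$ and otherwise redraw it from $\mu_i$. Let $p(\rho)$ be the mean of $f$ at the resulting sample:

$$p(\rho)=\mathbf E_\nu\Big[\prod_i\big(\rho\,\mathrm{Id}+(1-\rho)E_i\big)f\Big].$$

The function $f$ is a sum of terms that depend on at most $k$ blocks each, so $p$ has degree at most $k$. It maps $[0,1]$ into $[0,L]$, and

$$p(1)=\bar f,\qquad p'(1)=\mathbf E_\nu[\Delta f],\qquad p(0)=\mathbf E_\mu[f]\le\ln Z\le\zeta.$$

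(a) Apply Markov's polynomial inequality, with $\nu$ a point mass.

(b) Write $p(\rho)=\bar f\rho^2+2c\rho(1-\rho)+p(0)(1-\rho)^2$. Nonnegativity gives $\bar fy+2c+p(0)/y\ge0$ for every $y=\rho/(1-\rho)>0$. Hence $c\ge-\sqrt{\bar f\,p(0)}$. The claim follows from $p'(1)=2\bar f-2c$.

(c) Identify each $\Omega_i$ with $\{-1,1\}$. Then $f(\sigma)=c_0+\eta^{\top}\sigma+\frac12\sigma^{\top}C\sigma$, where $C$ is symmetric with zero diagonal. Put $g=\eta+C\sigma$. We have $u_i=\psi(\beta g_i)$, where

$$\psi(y)=y\tanh y-\ln\cosh y=\int_0^{|y|}\frac{t\,dt}{\cosh^2t}\le\int_0^{|y|}\frac{t\,dt}{(1+t^2/2)^2}=\frac{y^2}{2+y^2}\le\frac{|y|}{\sqrt8}.$$

It remains to show $\sum_i|g_i|\le2L$. This is the degree-2 case of a bound in [10], and we include a proof. Being multilinear, $f$ takes values in $[0,L]$ on all of $[-1,1]^n$. Choose $\tau\in\{-1,1\}^n$ with $\tau_ig_i=|g_i|$, and let $v=(\sigma+\tau)/2$ and $w=(\sigma-\tau)/2$. Then

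$$\sum_i|g_i|=\eta^{\top}\tau+\tau^{\top}C\sigma=\tfrac32\big(f(v)-f(w)\big)+\tfrac12\big(f(-v)-f(-w)\big)\le2L.\qquad\square$$

These lemmas give the central estimate.

**Lemma 3.6.** *In each case of Theorem 3.2, $\mathbf E^{\leftarrow}[W\mid\sigma^J]\le2ZT^\theta$ for every $\sigma^J$.*

*Proof.* Let $\bar f$ be the mean of $f$ after a reverse phase at $\beta$. We first find a nonnegative, nondecreasing function $h$ such that $\bar f\le h(\beta)$ for every start, and

$$\int_0^1h(\beta)\,d\beta\le\zeta+\theta L.\tag{5}$$

In case (a), Lemma 3.4 and the bound $f\le L$ allow $h(\beta)=\zeta+L\min(1,s\beta)$. In case (c), Lemmas 3.4 and 3.5 allow $h(\beta)=\zeta+\beta L/\sqrt2$. Both satisfy (5).

In case (b), take $h=L$ if $\zeta\ge L$. Otherwise write $\zeta=a^2L$ with $0<a<1$. Lemmas 3.4 and 3.5 give

$$\bar f-\zeta\le2\beta\sqrt{\bar f}\,\Big(\sqrt{\bar f}+\sqrt\zeta\Big).$$

Dividing by $\sqrt{\bar f}+\sqrt\zeta$ yields $(1-2\beta)\sqrt{\bar f}\le\sqrt\zeta$. We may therefore take $h(\beta)=\zeta/(1-2\beta)^2$ for $\beta\le(1-a)/2$, and $h(\beta)=L$ afterwards. Then

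$$\int_0^1h(\beta)\,d\beta-\zeta=L\Big(\frac{a-a^2}2+\frac{1+a}2-a^2\Big)=L\Big(\frac23-\frac32\big(a-\tfrac13\big)^2\Big)\le\frac23L,$$

which is (5).

The reverse process is a Markov chain, and Hoeffding's lemma gives, for $j<J$,

$$\mathbf E^{\leftarrow}\big[e^{f(\sigma^j)/J}\,\big|\,\sigma^{j+1},\dots,\sigma^J\big]\le\exp\Big(\frac{h(j/J)}J+\frac{L^2}{8J^2}\Big).$$

Apply this for $j=1,\dots,J-1$ in turn, and bound the remaining factor $e^{f(\sigma^J)/J}$ by $e^{L/J}$. Since $h$ is nonnegative and nondecreasing, $\frac1J\sum_{j=1}^{J-1}h(j/J)\le\int_0^1h$. Hence

$$\mathbf E^{\leftarrow}[W\mid\sigma^J]\le\exp\Big(\zeta+\theta L+\frac LJ+\frac{L^2}{8J}\Big)\le ZT^\theta e^{1/4+1/4+1/32}\le2ZT^\theta.\qquad\square$$

We can now prove the theorem. Lemma 3.3 gives $\mathbf E[W]=Z$ and $\mathbf E[WX(\sigma^J)]=Zx$. For $\varphi\ge0$, applying it with $H=W\varphi(\sigma^J)$ and using Lemma 3.6 gives

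$$\mathbf E\big[W^2\varphi(\sigma^J)\big]\le2T^\theta Z^2\,\mathbf E_\pi[\varphi].\tag{6}$$

In one group, put $A=\frac1{bZ}\sum_iW_i(X_i-x)$ and $B=\frac1{bZ}\sum_iW_i$. The error of that group's ratio is $A/B$, and $\mathbf E[A]=0$, $\mathbf E[B]=1$. Since $\mathbf E_\pi[(X-x)^2]\le x(1-x)$, Eq. (6) gives

$$\mathrm{Var}(A)\le2T^\theta x(1-x)/b,\qquad\mathrm{Var}(B)\le2T^\theta/b.$$

If $|A/B|\ge\delta x$, then $B\le1/2$ or $|A|\ge\delta x/2$. By Chebyshev's inequality, the group fails with probability at most

$$\frac{8T^\theta}b\Big(1+\frac{1-x}{x\delta^2}\Big)\le\frac1{32}.$$

The median fails only if at least $r/2$ groups fail. This has probability at most $2^r32^{-r/2}\le e^{-r}$.

Finally, suppose $\delta\le1$ and $(1+\delta)x<1$. Relative entropy is at most the $\chi^2$ divergence, so $D\le x\delta^2/(1-x)\le1$. Thus $1+\frac{1-x}{x\delta^2}\le2/D$, and $b=\lceil512T^\theta/D\rceil$ is large enough. Also $b\le513T^\theta/D$, so $r=N/b\ge ND/(513T^\theta)$. This proves Theorem 3.2. $\square$

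Taking $\varphi=1$ in (6) shows that $W$ is also an unbiased estimator of $Z$, with relative variance at most $2T^\theta$. With the original scaling of $Y$, this estimates $\mathbf P(\Gamma)$.

### 3.4 Constraints of Bounded Width

The width can often be read from the rules, without looking at the data.

**Proposition 3.7.** *Let $\Gamma$ be a conjunction of universally quantified clauses without constants, each with at most $k$ variables. Suppose that the sampled relations are unary, that every atom of an unsampled probabilistic relation contains all the variables of its clause, and that $Y>0$. With one block for each domain element, $Y$ has width $k$.*

*Proof.* For a set $S$ of at most $k$ domain elements, let $\Gamma_S$ be the conjunction of the ground clauses whose set of constants is exactly $S$. An unsampled probabilistic tuple can occur in $\Gamma_S$ only if its own set of constants is $S$. Given $\sigma$, the events $\Gamma_S$ are therefore independent. Thus $Y(\sigma)=\prod_S\mathbf P(\Gamma_S\mid\sigma)$, and each factor depends only on the blocks in $S$. $\square$

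**Example 3.8.** *The translation in [14] adds to each soft clause a negated auxiliary atom that contains all its variables. The friendship rule of the Smokers network becomes*

$$\neg R(u,v)\vee\neg\mathit{Smokes}(u)\vee\neg\mathit{Friends}(u,v)\vee\mathit{Smokes}(v).$$

*When Smokes is sampled, this network satisfies Proposition 3.7 with $k=2$. So does the Drinkers network when Smokes and Drinks are sampled. Hence $\theta=2/3$ for both benchmarks of [14], including on fully asymmetric data.*

**Example 3.9.** *Consider any network of soft clauses with at most $k$ atoms each. Sample all its original relations, with one block per tuple. Each ground clause contributes one positive factor to $Y$, so the width is $k$. For soft transitivity, $E(u,v)\wedge E(v,w)\Rightarrow E(u,w)$, we obtain $\theta=17/18$. Here $T$ is the output-tilt for this choice of sampled relations, and sampling more relations can increase it.*

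We may also replace $\mu$ by any product distribution $\mu'$ with the same support, and $Y$ by $Y\mu/\mu'$. This preserves $x$ and the width, so Theorem 3.2 applies with the corrected output-tilt of any product proposal.

### 3.5 Summary

Table 1 compares the guarantees.

| Method | Assumption on $Y>0$ | Steps |
|---|---|---|
| CondSample [14] | none | $T/(x\delta^2)$ |
| AnnealSample | sensitivity $s\ge1$ | $T^{1-1/(2s)}/(x\delta^2)$ |
| AnnealSample | width $k$ | $T^{1-1/(2k^2)}/(x\delta^2)$ |
| AnnealSample | width 2 | $T^{2/3}/(x\delta^2)$ |
| AnnealSample | width 2, uniform binary blocks | $T^{1/\sqrt8}/(x\delta^2)$ |

**Table 1:** Steps sufficient for relative error $\delta\le1$ with constant probability, up to absolute constants. AnnealSample requires a product distribution $\mu$, and each of its steps makes $O(n^2\ell^3)$ updates.

## 4. A LOWER BOUND FOR ANNEALSAMPLE

The saving of order $1/k^2$ in the power of $T$ cannot be increased by a better analysis or by polynomially longer phases.

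**Proposition 4.1.** *Fix $k\ge2$ and $0\le\vartheta<1-\frac1{1+(k-1)^2}$. There is an $n$ such that, for every $T>1$, some instance $(\mu,X,Y)$ has $n$ binary blocks, width $k$, output-tilt $T$, $x\ge2^{-n}$, and the following property. If $J$ and $m$ are bounded by polynomials in $\ln T$ and $N\le T^\vartheta$, then the output of AnnealSample tends to $0$ in probability as $T\to\infty$.*

*Proof.* Let $C_{k-1}$ be the Chebyshev polynomial of degree $k-1$, and put $p(t)=t\,(1+C_{k-1}(2t-1))/2$. Then $0\le p(t)\le t$ on $[0,1]$, $p(1)=1$, and $p'(1)=1+(k-1)^2$. Choose $\beta_0$ with $1/p'(1)<\beta_0<1-\vartheta$. Then choose $n$ so large that

$$c:=\beta_0\big(1-p(1-1/n)\big)-1/n>0.$$

Let $\Omega=\{0,1\}^n$, with $\mu_i(1)/\mu_i(0)=T^{-1/n}$. Let $Y(\sigma)=T^{p(|\sigma|/n)}$, where $|\sigma|$ is the number of ones, and let $X$ be the indicator of the all-ones sample $\mathbf 1$. The weight has width $k$ and output-tilt $T$. Since $p(t)\le t$, with equality at $t=1$, the product $\mu Y$ is largest at $\mathbf 1$, where it equals $\mu(\mathbf 0)$. Thus $x\ge2^{-n}$ and $Z\le2^n$.

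Call a step *heavy* if $W\ge T^{1-\beta_0}$. Since $\mathbf E[W]=Z$, the probability that any of the $N$ steps is heavy is at most $2^nT^{\vartheta+\beta_0-1}$, which tends to $0$.

At $\beta\ge\beta_0$, an update leaves $\mathbf 1$ with probability at most $T^{-c}$. Given $\sigma^J=\mathbf 1$, the reverse process therefore has $\sigma^j=\mathbf 1$ for all $j\ge\beta_0J$, except with probability at most $J(m+n)T^{-c}$. Such a trajectory is heavy. Lemma 3.3 holds for all $J$ and $m$, so

$$\mathbf E\big[WX(\sigma^J)\,;\ \text{the step is not heavy}\big]\le2^nJ(m+n)T^{-c}\to0.$$

It follows that $\frac1N\sum_iW_iX_i\to0$ in probability. Every $W_i$ is at least 1, and a median of nonnegative numbers is at most twice their mean. Hence $\hat x\le\frac2N\sum_iW_iX_i$, which proves the claim. $\square$

## 5. CONCLUSION

We determined the optimal worst-case tail exponent of CondSample, whose cost remains linear in the output-tilt. For positive weights of bounded width over independent blocks, AnnealSample lowers the power of the output-tilt to $1-1/(2k^2)$, and to $2/3$ for width 2.

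These results are theoretical, and we report no experiments. The polynomial cost of a step means that the bound improves on CondSample only when $T$ is large. The cardinality-based proposal of [14] is not a product distribution in general, so Theorem 3.2 does not cover it, and on nearly symmetric data it may well be preferable. Two questions remain open: whether annealing can be combined with that proposal, and what the best power of $T$ is at width 2. For AnnealSample, we have shown that it lies between $1/2$ and $2/3$. The SlimShot system is also described in [13].
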